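# Deterministic Log-Concave Integration on Sparse Graphs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin Monte Carlo and its coordinate variants compute integrals against log-concave densities in high dimension. For a black-box density, their randomness cannot be removed. We show that it can be removed for the graph-structured densities that motivate coordinate methods. Let $f$ be strongly convex and a sum of smooth local terms on a graph of bounded degree. We compute $\int e^{-f}$ to relative error $\epsilon$, and local expectations to additive error $\epsilon$, deterministically and in time polynomial in the dimension and $1/\epsilon$. The degree and the condition number may be any constants. No weak-interaction condition is needed, and the influence of a boundary condition may even grow exponentially with distance. The algorithm runs an unbiased local Langevin chain in which each random coordinate is replaced by a matrix of polynomial size.

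## 1 Introduction

In Bayesian statistics and statistical physics, samples from a density $p\propto e^{-f}$ on $\mathbb R^d$ are usually a means to compute an expectation $\mathbb E_p\psi$ or the normalizing constant $Z=\int e^{-f}$. When $f$ is smooth and strongly convex, Langevin Monte Carlo (LMC),
$$x^+=x-h\nabla f(x)+\sqrt{2h}\,\xi,\qquad \xi\sim\mathcal N(0,I_d),$$
yields both at polynomial cost. If $f$ is a black box, no deterministic method can do the same. This is the analogue of the separation known for volumes (Elekes, 1986; Dyer et al., 1991).

Many potentials are not black boxes. Ding et al. (2021) motivate their random coordinate LMC with functions $\sum f_{ij}(x_i,x_j)$ on a graph. We consider, slightly more generally,
$$f(x)=\sum_{e\in\mathcal E}f_e(x_e),\tag{1}$$
where each $e$ is a small set of coordinates. They use this structure to make an iteration cheap, since updating one coordinate involves only its neighbors. At a fixed condition number, $\widetilde O(d)$ coordinate updates are now known to suffice for one sample (Ascolani et al., 2024).

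In this paper we ask whether the same structure makes sampling unnecessary. Deterministic approximation of such integrals has been obtained from correlation decay (Gamarnik and Smedira, 2024) and from zero-free regions (Barvinok, 2024, 2026). These methods require weak interactions, and their stated running times are quasi-polynomial. For discrete spins, polynomial time is known under coupling independence, an $\ell_1$ bound on the influence of a spin (Chen et al., 2025). Markov chains have also been derandomized directly when their histories can be resolved locally (Feng et al., 2023). Strong convexity controls influences only in $\ell_2$, which on a graph of exponential growth is much weaker.

We develop a method called Matrix Langevin Quadrature (MLQ). For smooth, strongly convex potentials (1) of bounded degree, we conclude the following:

1. (Theorem 4.2) MLQ computes the expectation of a smooth function of a few coordinates to error $\epsilon$, deterministically, in time $(d/\epsilon)^{O(1)}$.
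2. (Theorem 4.3) The normalizing constant has a deterministic fully polynomial-time approximation scheme.
3. (Proposition 4.1) Without the structure (1), deterministic methods need $e^{\Omega(\sqrt d)}$ evaluations, under the same smoothness and convexity.

To our knowledge, the first two are the first results of this kind that hold at every fixed condition number on all graphs of bounded degree.

Three remarks are in order. (a) The exponent depends on the degree and the derivative bounds, and it is very large. The result concerns computational complexity, and MLQ is not a practical substitute for sampling. (b) We assume more smoothness than a Lipschitz Hessian, and we do not know whether this can be avoided. (c) Several ingredients have precedents. Our chain uses a half-quadratic augmentation in the manner of Geman and Yang (1995) and is related to the proximal sampler (Lee et al., 2021). Weighted mixed derivatives are a standard route to sparse expansions (Sloan and Woźniakowski, 1998; Cohen et al., 2010). Representing a distribution by the square root of its density, and truncating to states with few excitations, are ideas from quantum computation (Aharonov and Ta-Shma, 2003; Arad et al., 2016).

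Section 2 presents the algorithm. Section 3 gives the assumptions and recalls earlier results, and Section 4 states our results. The proofs are in the Appendix.

## 2 Matrix Langevin Quadrature

Suppose that each term in (1) has at most $\Delta$ coordinates and each coordinate lies in at most $\Delta$ terms. Let $G$ be the graph joining coordinates that share a term. By adding zero terms and enlarging $\Delta$, we may assume that $G$ is connected, that each coordinate lies in exactly $\Delta$ terms, and that the coordinates of the observable $\psi$ lie in one term. Fix a proper coloring of $G$ with $\Delta^2$ colors. A *Gibbs sweep* resamples each coordinate once from its conditional law, one color after another.

**An unbiased local chain.** For a small constant stepsize $h$, set
$$\phi_e(x_e)=\frac{|x_e|^2}{2\Delta h}-f_e(x_e),\qquad H_e(x_e,y)=\phi_e(x_e)+\phi_e^*(y)-x_e\cdot y,\qquad \Lambda_e(x_e)=\log\int e^{-H_e(x_e,y)}\,dy,$$
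where $\phi_e^*$ is the convex conjugate. One *step* from $x$ draws independent vectors $y_e$ with densities $e^{-H_e(x_e,\cdot)-\Lambda_e(x_e)}$ and sets $v=h\sum_ey_e$, extending each $y_e$ by zero. It then performs one Gibbs sweep, started at $x$, for the density proportional to
$$\exp\Big(-\frac{|x-v|^2}{2h}-\sum_e\Lambda_e(x_e)\Big).\tag{2}$$
Call the result $x^+$. Writing $y_e=\nabla\phi_e(x_e)+\zeta_e/\sqrt{\Delta h}$ and $x_i^+=v_i+\sqrt h\,\zeta_i$, we have
$$x^+=x-h\nabla f(x)+\sqrt{h/\Delta}\sum_e\zeta_e+\sqrt h\,(\zeta_i)_{i\le d}.\tag{3}$$
This is LMC with slightly non-Gaussian noise, and it preserves $p$ exactly.

A *block* consists of $N$ steps followed by one Gibbs sweep for $p$, whose output we call $x'$. Let $x^0=0$, and let $x^m$ be the state after $m$ blocks.

The *nodes* of a block are its noise variables $\zeta_e,\zeta_i$ and its final values $x_i'$, in the order drawn. Given the past, a node $y\in\mathbb R^b$, $b\le\Delta$, has a density $q_s(y)$ that depends on a short vector $s$ of *inputs*:

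- for $\zeta_e$, the current value of $x_e$;
- for $\zeta_i$, the value $v_i$ and the current values at the neighbors of $i$;
- for $x_i'$, the current values at the neighbors of $i$.

We regard inputs as functions of the block's starting point and its earlier nodes. The *center* $\mu(s)$ is $0$ for a noise node and the mode of $q_s$ for a node $x_i'$.

**Encoding.** Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(t-k)^2=1$. To each node we attach the Hilbert space $\mathcal A=\mathbb C\oplus(\mathbb C^2\otimes L^2(\mathbb R^b))$. Its basis vector $|0\rangle$ is $1\oplus0$. The vectors $|1\rangle,|2\rangle,\dots$ are the products of the standard basis $\mathbf e_0,\mathbf e_1$ of $\mathbb C^2$ with the Hermite functions, listed by increasing degree. With $\varphi_s=\sqrt{q_s}$, define $U(s):L^2(\mathbb R^b)\to\mathcal A$ by
$$U(s)\xi=\langle\varphi_s,\xi\rangle\oplus\sum_{k\in\mathbb Z}\chi(\mu(s)-k)\,\mathbf e_{k\bmod2}\otimes\big(\xi-\langle\varphi_s,\xi\rangle\varphi_s\big)(\cdot+k).\tag{4}$$
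At most two consecutive values of $k$ contribute, and only $k=0$ contributes for a noise node. Hence $U(s)$ is an isometry, and $U(s)\varphi_s=|0\rangle$.

To *encode* a node is to replace a function $g$ by $U(s)[g\varphi_s]$, acting in the variable of that node. Let $g$ take values in a Hilbert space $\mathcal K$. Start from $g(x')$ and encode all nodes of a block in reverse order. This gives a function $\mathcal Vg$ of the starting point, with values in $\mathcal K\otimes\mathcal F$, where $\mathcal F$ is the tensor product of the node spaces. Put
$$\iota_mg=(\mathcal V^mg)(0)\in\mathcal K\otimes\mathcal F^{\otimes m},\qquad\Omega=|0\rangle\otimes\dots\otimes|0\rangle .$$
Then $\|\iota_mg\|^2=\mathbb E\|g(x^m)\|^2$, $\langle\Omega,\iota_mg\rangle=\mathbb Eg(x^m)$ and $\iota_m1=\Omega$.

Consider the Cartesian product of $G$ with the path $0,1,2,\dots$. The nodes $\zeta_i$ and $x_i'$ of block $m$ have *position* $(i,m)$ in this graph, and $\zeta_e$ has position $(\min e,m)$. Let $\tau(S)$ be the least number of edges in a tree containing all positions of $S$. A basis vector of $\mathcal F^{\otimes m}$ is a list $n=(n_j)$ of labels, one for each node. We let $\Pi_{i,m}$ project onto those with
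$$\tau\big(\operatorname{supp}n\cup\{(i,m)\}\big)+\sum_j\log(1+n_j)\le K.\tag{5}$$

**Replacing coordinates by matrices.** Fix an integer $J\ge1$. Let $\mathcal R$ have the orthonormal basis $|\star\rangle$ and $|k,n\rangle$, $|k|,|n|\le J$, where $k$ is read modulo $2J+1$. With $c_n\propto(1+|n|)^{-2}$ and $\sum_{|n|\le J}c_n^2=1$, define
$$\omega(t)=\sum_{k\in\mathbb Z}\sum_{|n|\le J}c_n\chi(t-k)e^{\mathrm int}|k,n\rangle,\qquad P(t)=\tfrac12\big(|\star\rangle+\omega(t)\big)\big(|\star\rangle+\omega(t)\big)^*.$$
The matrix $P(t)$ is an orthogonal projection, and $\|P'(t)\|$ is bounded uniformly in $t$ and $J$. MLQ maintains matrices $\hat P_i^m$ on $\mathcal R\otimes\mathcal F^{\otimes m}$ that imitate multiplication by $P(x_i^m)$.

Multiplication obeys an exact local recursion. Start from $P(x_i')$ and visit $x_i'$ and its ancestors in the block in reverse order. At each node, view the current operator as a multiplication operator in that node's variable, and conjugate it by $U(s)$. The result is a Hermitian operator $F_i(x)$ on $\mathcal R\otimes\mathcal F$ that depends on a bounded number of coordinates near $i$. Since $U^*U=I$,
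$$\mathcal V\big(P(x_i)g\big)=F_i\,\mathcal Vg.\tag{6}$$

It remains to substitute matrices into a smooth Hermitian-valued function $F$ of the coordinates in a set $\Gamma$, with $|\Gamma|=D$. Fix a smooth cutoff $\tilde\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $k,n\in\{-J,\dots,J\}^\Gamma$, put $c_n=\prod_lc_{n_l}$ and
$$F_{k,n}=\frac1{(2\pi)^D}\int F(x)e^{-\mathrm in\cdot x}\prod_{l\in\Gamma}\tilde\chi(x_l-k_l)\,dx,\qquad \mathsf F=4^D\operatorname{Re}\sum_{k,n}\frac{F_{k,n}}{c_0c_n}\otimes|k,0\rangle\langle k,n|,$$
where $\operatorname{Re}$ is the Hermitian part. We define
$$F[\hat P^m]=\langle\star|^{\otimes D}\,Q^*\mathsf FQ\,|\star\rangle^{\otimes D},\qquad Q=\prod_{l\in\Gamma}\hat P_l^m.\tag{7}$$
The product is taken in a fixed order. Each factor acts on its own copy of $\mathcal R$ and on the common space $\mathcal F^{\otimes m}$. Finally, $\operatorname{clip}$ moves each eigenvalue of a Hermitian matrix to the nearest point of $[0,1]$.

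> **Algorithm 1: Matrix Langevin Quadrature (MLQ)**
>
> **Input:** the terms $f_e$; an observable $\psi$; parameters $h,N,K,J$; stop index $M$.
>
> Set $\hat P_i^0=P(0)$ for all $i$.
>
> **for** $m=1,\dots,M$ and $i=1,\dots,d$, set
> $$\hat P_i^m=\operatorname{clip}\big(\Pi_{i,m}\,F_i[\hat P^{m-1}]\,\Pi_{i,m}\big).$$
>
> **return** $\langle\Omega,\psi[\hat P^M]\,\Omega\rangle$.

## 3 Notations, assumptions and classical results

**Assumption 3.1.** The function $f$ has the form (1). Each term has at most $\Delta$ coordinates, and each coordinate lies in at most $\Delta$ terms. For every $k\ge2$, the partial derivatives of order $k$ of each $f_e$ are bounded by $L_k$. Moreover, $\nabla^2f\succeq I_d$ and $|\nabla f(0)|\le1$.

The individual terms need not be convex. Any fixed strong convexity constant can be scaled to $1$, and the last condition is met by moving the origin after logarithmically many steps of gradient descent.

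Constants $c,C>0$, and the word "bounded", refer to quantities that depend only on $\Delta$ and $(L_k)$. We count real arithmetic operations and evaluations of $f_e$, $\nabla f_e$, $\psi$ and elementary functions.

A *test function* is a smooth map into a complex Hilbert space whose derivatives of every order, including zero, have finite supremum. For $B\subset\{1,\dots,d\}$, write $\partial_B=\prod_{l\in B}\partial_l$. Given $\lambda,\theta>0$ and $r>2$, define
$$\|g\|_i=\sup_x\Big(\sum_B\big(\lambda^{|B|}e^{\theta\tau(B\cup\{i\})}\|\partial_Bg(x)\|\big)^r\Big)^{1/r},$$
where $B$ and $i$ are placed at a common time.

We recall two results for comparison. Neither is used in our proofs.

**Theorem 3.1** (Ge et al., 2020, Theorem 1.1; Chen et al., 2025, Theorem 4).

- *If $f$ is strongly convex and smooth with condition number $\kappa$, a randomized algorithm estimates $Z$ to relative error $\epsilon$, with probability $3/4$, from $\widetilde O((d^{4/3}\kappa+d^{7/6}\kappa^{7/6})/\epsilon^2)$ gradients.*
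- *For permissive spin systems with a fixed finite alphabet, bounded degree, marginals bounded below and bounded coupling independence, the partition function has a deterministic fully polynomial-time approximation scheme.*

Assumption 3.1 implies neither correlation decay nor an $\ell_1$ influence bound. On the complete $25$-ary tree of depth $R$, take
$$f(x)=|x|^2-\tfrac1{10}\sum_{\{i,j\}\text{ edge}}x_ix_j .$$
The adjacency matrix has norm at most $10$, so $I\preceq\nabla^2f\preceq3I$. If the leaves are pinned to $1$, the conditional means $a_k$ at depth $k$ satisfy $20a_0=25a_1$ and $20a_k=a_{k-1}+25a_{k+1}$. By induction, $a_{k+1}/a_k\in[0.7,0.8]$. Thus pinning the leaves to $1$ rather than $0$ moves the mean of the root by at least $(5/4)^R$. Conversely, pinning the root to $1$ rather than $0$ moves the mean of each leaf by at least $20^{-R}$, for a total of at least $(5/4)^R$.

## 4 Main results

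Section 4.1 treats the underlying chain. Sections 4.2 and 4.3 give the cost of MLQ for expectations and normalizing constants. Section 4.4 shows that the local structure cannot be dropped.

### 4.1 Convergence and compressibility of the chain

**Theorem 4.1.** *Under Assumption 3.1, there are constants $h,N,\lambda,\theta,r$ with the following properties. The chain preserves $p$. For all $i$, $m\ge1$, $K\ge1$ and all test functions $g$,*
$$\|\mathbb Eg(x^m)-\mathbb E_pg\|\le Cd\,e^{-\theta m}\|g\|_i,\tag{8}$$
$$\|(I-\Pi_{i,m})\iota_mg\|\le Ce^{-cK}\|g\|_i,\qquad\operatorname{rank}\Pi_{i,m}\le e^{CK}.\tag{9}$$

See Appendix A. The main point is (9): an explicit subspace of polynomial dimension captures every such $g$ to inverse-polynomial accuracy. The decay must be exponential in $K$ for this to hold. One should not expect such decay from a Hermite expansion of LMC in its Gaussian noise, since even the Hermite coefficients of $\tanh$ decay only like $e^{-c\sqrt k}$. The encoding (4) avoids the difficulty because any fixed number of derivatives in the inputs of a node costs just one derivative in the node itself (Lemma A.1).

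### 4.2 Cost of MLQ. Case 1: expectations

**Theorem 4.2.** *Suppose Assumption 3.1 holds and $0<\epsilon<1/2$. Let $\psi$ be a real test function of at most $\Delta$ coordinates whose derivatives of order $0,\dots,4\Delta$ are at most $1$ in absolute value. For suitable $M$, $K$ and $\log J$ of order $\log(d/\epsilon)$, Algorithm 1 returns $\mathbb E_p\psi$ with error at most $\epsilon$. It can be carried out deterministically in time $(d/\epsilon)^C$.*

See Appendix B. The computed matrices do not commute, and we do not prove that errors contract. They may grow by a constant factor per block. There are only $O(\log(d/\epsilon))$ blocks, so (9) absorbs this growth.

### 4.3 Cost of MLQ. Case 2: normalizing constants

**Theorem 4.3.** *Under Assumption 3.1, for $0<\epsilon<1/2$, a deterministic algorithm computes $\hat Z$ with $|\log\hat Z-\log Z|\le\epsilon$ in time $(d/\epsilon)^C$.*

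**Corollary 4.1.** *Fix $\Delta$ and $\delta>0$. Let $B\in\mathbb R^{d\times n}$ have entries in $[-\Delta,\Delta]$, with at most $\Delta$ nonzero entries in each row and column, and let $a\in\mathbb R^n$. The following quantities have deterministic fully polynomial-time approximation schemes:*

- *the logistic regression evidence $\int e^{-|x|^2/2}\prod_j\big(1+e^{(B^\top x+a)_j}\big)^{-1}dx$;*
- *the Ising partition function $\sum_{\sigma\in\{\pm1\}^n}e^{|B\sigma|^2/2+a\cdot\sigma}$, provided $\|B\|_2\le1-\delta$.*

Both statements are proved in Appendix C.

### 4.4 Necessity of the local structure

**Proposition 4.1.** *There are absolute constants $\epsilon_0>0$ and $(L_k)$ such that the following holds for large $d$. Consider all $f$ with $\nabla f(0)=0$, $I\preceq\nabla^2f\preceq3I$ and $k$-th partial derivatives bounded by $L_k$ for $k\ge3$. A deterministic algorithm that computes $\log Z$ within $\epsilon_0$ on this class must query more than $e^{\sqrt d/6}$ points, even if a query returns $f$ and all its derivatives.*

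The proof, in Appendix D, is a fooling-function argument in the style of Elekes (1986) and Hinrichs et al. (2014).

## A Proof of Theorem 4.1

The graph of positions has degree at most $\bar\Delta=\Delta^2+1$, and we write $\mathsf d$ for its distance. A tree with $k$ edges is covered by a walk of length $2k$, so at most $\bar\Delta^{2k}$ such trees contain a given position. Put $\Theta=2\log\bar\Delta+2$. Then $\sum_le^{-\Theta\mathsf d(j,l)}\le2$, where the sum is over positions. For a constant $\vartheta\in(0,1)$ chosen below, we take
$$r=\frac2{1-\vartheta},\qquad\theta=\vartheta\Theta .$$

On each node space, define $\mathsf N|0\rangle=0$ and $\mathsf N|n\rangle=(1+n)^{1/(2\Delta)}|n\rangle$ for $n\ge1$. For a set $A$ of nodes, let $\mathsf N_A=\prod_{j\in A}\mathsf N_j$. The theorem rests on the following estimate for one block.

**Proposition A.1.** *There are constants $\vartheta,h,N$ and $\lambda,\nu\in(0,1)$ such that, for every test function $g$, every nonempty set $O$ of positions and every $x$,*
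$$\sum_{A,B}\Big(\nu^{|A|}\lambda^{|B|}e^{\theta\tau(A\cup B\cup O)}\|\mathsf N_A\partial_B\mathcal Vg(x)\|\Big)^r\le\mathbb E\Big[\sum_S\Big(\lambda^{|S|}e^{\theta\tau(S\cup O)}\|\partial_Sg(x')\|\Big)^r\,\Big|\,x\Big].$$
*Here $A$ ranges over sets of nodes of block $m$, and $B$ and $S$ range over sets of coordinates placed at times $m-1$ and $m$, respectively.*

We postpone its proof to Section A.1.

*Proof of Theorem 4.1.* Since $f+\sum_e\phi_e=|x|^2/(2h)$, the density (2) is the conditional density of $x\sim p$ given $(y_e)$. A Gibbs sweep preserves it. Hence each step, and each block, preserves $p$.

Let $o=(i,m)$. Apply Proposition A.1 to blocks $m,m-1,\dots,1$, each time including in $O$ the point $o$ and the sets $A$ of the later blocks. This gives, for every $x$,
$$\sum_{A,B}\Big(\nu^{|A|}\lambda^{|B|}e^{\theta\tau(A\cup B\cup\{o\})}\|\mathsf N_A\partial_B\mathcal V^mg(x)\|\Big)^r\le\|g\|_i^r,\tag{10}$$
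where $A$ ranges over sets of nodes of all blocks and $B$ is at time $0$.

The term $A=\emptyset$, $B=\{l\}$ shows that the partial derivatives of $\mathbb E[g(x^m)\mid x^0=x]=\langle\Omega,\mathcal V^mg(x)\rangle$ have norm at most $\lambda^{-1}e^{-\theta m}\|g\|_i$. Comparing $x=0$ with $x\sim p$ gives (8), because $\mathbb E_p\|x\|_1\le Cd$.

Next put $\xi=\iota_mg$, and let the constant $n_0$ bound the number of nodes at one position. Counting trees gives
$$\sum_An_0^{-|A|}e^{-\Theta\tau(A\cup\{o\})}\le\sum_{k\ge0}\bar\Delta^{2k}e^{-\Theta k}(1+1/n_0)^{n_0(k+1)}\le5.$$
Keep the terms $B=\emptyset$ in (10) and apply Hölder's inequality with $\frac12=\frac1r+\frac\vartheta2$. For an integer $q\ge(n_0/\nu)^2$, we obtain
$$\sum_Aq^{-|A|}e^{\theta\tau(A\cup\{o\})}\|\mathsf N_A\xi\|^2\le C\|g\|_i^2.$$
The left side equals $\sum_nw(n)\|\xi_n\|^2$, where $\xi_n$ are the coefficients of $\xi$ and
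$$w(n)=\sum_{A\subset\operatorname{supp}n}q^{-|A|}\exp\Big(\theta\tau(A\cup\{o\})+\frac1\Delta\sum_{j\in A}\log(1+n_j)\Big).$$

Assign the elements of $\operatorname{supp}n$ independently and uniformly to $q$ classes. The first class equals $A$ with probability at most $q^{-|A|}$. The exponent in $w(n)$ is subadditive in $A$, so its mean on the first class is at least $1/q$ times its value on $\operatorname{supp}n$. By Jensen's inequality, $w(n)\ge e^{cK}$ whenever (5) fails. This proves the first bound in (9).

Finally, consider a tree through $o$ with at most $K$ edges. The number of label lists on it with $\sum_j\log(1+n_j)\le K$ is at most
$$e^{2K}\sum_n\prod_j(1+n_j)^{-2}\le e^{2K}2^{n_0(K+1)}.$$
Summing over these trees bounds the rank. ∎

### A.1 Proof of Proposition A.1

We use two lemmas. The first concerns a single node.

**Lemma A.1.** *Let $r>2$, and let $h$ be smaller than a suitable constant. The following hold for every node, with constants independent of $s$ and $h$.*

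*(i) Each moment of $|y-\mu(s)|$ under $q_s$ is bounded, and each derivative of $U(s)$ is bounded in operator norm.*

*(ii) For a test function $g(y)$, a multi-index $\alpha$ and $a\in\{0,1\}$ with $(a,\alpha)\ne(0,0)$,*
$$\big\|\mathsf N^a\partial_s^\alpha\big(U(s)[g\varphi_s]\big)\big\|\le C_{\alpha,r}\|\nabla g\|_{L^r(q_s)}.$$
*For a noise node and $\alpha\ne0$, the right side may be multiplied by $h$.*

The second lemma tracks how derivatives propagate. Let $I$ be a finite index set in which each $j$ has a position, a *scale* $\lambda_j>0$ and a *mass* $w_j>0$. Write $\lambda^S=\prod_{j\in S}\lambda_j$, and likewise $w^S$. For an array $a=(a_S)_{S\subset I}$ in a Hilbert space, put
$$\|a\|_O^r=\sum_Sw^S\big(\lambda^Se^{\theta\tau(S\cup O)}\|a_S\|\big)^r.$$

Let $I'$ be a second such set, with commuting variables $z_l$, $l\in I'$, subject to $z_l^2=0$. A *substitution* is a family of polynomials $u_j=\sum_{\emptyset\ne\gamma\subset I'}b_{j\gamma}z^\gamma$, $j\in I$. It acts on arrays by
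$$(u^*a)_B=\text{the coefficient of }z^B\text{ in }\sum_Sa_S\prod_{j\in S}u_j.$$
With $\tilde b_{j\gamma}=|b_{j\gamma}|\lambda_j^{-1}\prod_{l\in\gamma}\lambda_le^{\theta\mathsf d(j,l)}$, its size is
$$[u]=\max\Big\{\max_l\sum_j\sum_{\gamma\ni l}\tilde b_{j\gamma},\ \max_j\sum_\gamma\tilde b_{j\gamma}\frac{w^\gamma}{w_j}\Big\}.$$

This size ignores cancellations, so we need a second one to exploit convexity. For a matrix $Y$ supported on indices of mass $1$, put $\tilde Y_{jl}=Y_{jl}\lambda_l/\lambda_j$ and
$$\langle Y\rangle=\|\tilde Y\|_2^{1-\vartheta}\Big(\max_l\sum_j|\tilde Y_{jl}|e^{\Theta\mathsf d(j,l)}\Big)^{\vartheta}.$$

**Lemma A.2.** *If $u_j=(Yz)_j+\rho_j$ with $\langle Y\rangle\le1/4$ and $[\rho]\le1/4$, then $\|u^*a\|_O\le\|a\|_O$ for all $a$ and all nonempty $O$.*

Because $O$ is arbitrary, further indices may be carried along unchanged. One fixes the subset of them that occurs, adds it to $O$, and sums.

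*Proof of Proposition A.1.* Write $T=Nh$ and $\nu=\beta\lambda$. We choose parameters in the order $\vartheta,C_1,T,h,\beta,\lambda$. In this proof, $C_T$ may depend on $T$, $C_*$ may depend on $T$ and $h$, and $C$ depends on neither. Masses are $1$ unless stated otherwise.

With the noise held fixed, the Jacobian of (3) is $I-h\nabla^2f$. For small $h$, its spectral norm is at most $1-h$. In the submultiplicative norm $\max_l\sum_i|X_{il}|e^{3\Theta\mathsf d(i,l)}$, it is at most $1+C_0h$ for a constant $C_0$. We set $\vartheta=1/(2C_0+2)$.

It follows that the inputs $s$ of a node $j$, as functions of the starting point $x$ and the noise coordinates $\zeta_l$, satisfy
$$\Big|\frac{\partial s}{\partial x_l}\Big|\le C_Te^{-3\Theta\mathsf d(j,l)},\qquad\Big|\frac{\partial s}{\partial\zeta_l}\Big|\le C_T\sqrt h\,e^{-3\Theta\mathsf d(j,l)}.\tag{11}$$
They depend on at most $D_*=D_*(T,h)$ variables, all within distance $D_*$, and their derivatives of orders $1,\dots,D_*$ are at most $C_*$. Each position carries at most $C_T/h$ noise coordinates.

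**Step 1: the final sweep.** Let $\tilde x$ be the state before this sweep. Give each node $x_j'$ a private copy $t_j$ of the coordinates of $\tilde x$ among its inputs, and differentiate in these copies as independent variables. We use three kinds of indices, all at position $(j,m)$.

| index | operator | scale |
|---|---|---|
| the variable $x_j'$ | $\partial/\partial x_j'$ | $\lambda$ |
| the *mark* of $j$ | $\mathsf N_j$ | $\nu$ |
| a *symbol* $(j,\alpha)$, with $\alpha$ of order $1,\dots,D_*$ | $\partial_{t_j}^\alpha/\alpha!$ | $\lambda/C_1$ for order one, otherwise $\nu$ |

The variable $x_j'$ is present before node $j$ is encoded. Its mark and symbols are present afterwards. For a set $S$ of indices, let $\mathcal D_S$ be the product of their operators, taken to be zero if $S$ contains two symbols with the same $j$. Let $a_S$ be the norm of $\mathcal D_S$ applied to the current function, in $L^r$ of the law of the remaining nodes given $\tilde x$.

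Now encode node $j$ and apply the Leibniz rule. A subset $\gamma$ of the operators falls on the encoding map, and $\gamma$ contains any mark or symbol of $j$ that occurs. If $\gamma=\emptyset$, we use the isometry and $\|\cdot\|_{L^2}\le\|\cdot\|_{L^r}$. Otherwise, Lemma A.1(ii) replaces $\gamma$ by one derivative in $x_j'$, at a cost $b_{j\gamma}\ge0$. By Minkowski's inequality, the new array is bounded entrywise by the substitution
$$z_j\mapsto\sum_{\gamma\ne\emptyset}b_{j\gamma}z^\gamma$$
applied to the old one, with the other variables unchanged.

Such bounds compose, because all coefficients are nonnegative. Let $g_1(t_1,\dots,t_d)$ be the function obtained after the whole sweep is encoded. Its array is bounded by a single substitution $u$ applied to the array of $g$.

A chain of dependencies in a sweep has at most $\Delta^2$ nodes. Hence the coefficient in $u_j$ of a single first-order symbol is at most $C$, and it vanishes beyond distance $\Delta^2$. Choose $C_1$ so that these terms contribute at most $1/8$ to $[u]$. The other linear terms contribute at most $C_*\beta$, and the nonlinear terms at most $C_*\lambda$. Thus
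$$[u]\le\tfrac18+C_*(\beta+\lambda).\tag{12}$$

**Step 2: the Langevin map.** Let $g_2(x,\zeta)=g_1(t(x,\zeta))$, and put $\delta t_j=\sum_{\gamma\ne\emptyset}z^\gamma\partial_\gamma t_j$, where $\gamma$ ranges over sets of coordinates of $(x,\zeta)$. By Taylor's formula, the array $(\mathsf N_A\partial_Bg_2)$ is obtained exactly from $(\mathcal D_Sg_1)$ by the substitution
$$z_{(j,\alpha)}\mapsto(\delta t_j)^\alpha,$$
with the marks carried along. Powers of order above $D_*$ vanish. We give $x_l$ scale $8\lambda$, and each noise coordinate scale $h^{-1/4}\lambda$ and mass $h$.

Let $Y$ be the part of this substitution that is linear in the $x$ variables. Its rows are rows of $\partial\tilde x/\partial x$, each repeated at most $\Delta^2$ times. Therefore
$$\langle Y\rangle\le CC_1e^{-(1-\vartheta)T}e^{\vartheta C_0T}=CC_1e^{-T/2}.$$
Choose $T$ so that this is at most $1/4$.

By (11), a term linear in a noise variable has $\tilde b\le C_Th^{1/4}e^{-\Theta\mathsf d}$. There are boundedly many first-order symbols per position, and the noise has total mass at most $C_T$ per position. So these terms contribute at most $C_Th^{1/4}$ to both sums in $[\rho]$. All remaining terms are nonlinear, and hence
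$$[\rho]\le C_Th^{1/4}+C_*\lambda/\beta.\tag{13}$$

**Step 3: the noise.** Take $L^r$ norms over $\zeta$ given $x$, and encode the noise nodes in reverse order as in Step 1. We now differentiate directly in $x$ and the earlier noise coordinates. For a vector node, we bound $\|\nabla g\|$ by the sum of the norms of its components. The final array is bounded by a nonnegative substitution $u$. It fixes each $z_{x_l}$ and sends each noise variable to a polynomial in the $z_{x_l}$ and the new marks. The final scales are $\lambda$ for $x_l$ and $\nu$ for the marks.

Let $b_{jl}$ be the coefficient of $z_{x_l}$ in the image of the noise coordinate $j$. Lemma A.1(ii) and (11) give
$$b_{jl}\le C_Th\,e^{-3\Theta\mathsf d(j,l)}+C_Th^{3/2}\sum_{k\text{ before }j}e^{-3\Theta\mathsf d(j,k)}b_{kl}.$$
Since $\sum_ke^{-\Theta\mathsf d(j,k)}=O_T(1/h)$, induction on $j$ yields $b_{jl}\le2C_The^{-2\Theta\mathsf d(j,l)}$ once $h$ is small in terms of $T$.

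Thus $\tilde b_{jl}\le C_Th^{5/4}e^{-\Theta\mathsf d(j,l)}$. Summing over $j$, or summing over $l$ and dividing by the mass $h$, gives at most $C_Th^{1/4}$. The terms $z_{x_l}\mapsto z_{x_l}$ contribute $1/8$. Therefore
$$[u]\le\tfrac18+C_Th^{1/4}+C_*(\beta+\lambda).\tag{14}$$

Choose $h=T/N$, then $\beta$, then $\lambda$, small enough that (12), (13) and (14) are at most $1/4$. Lemma A.2 applies in each step, with $Y=0$ in Steps 1 and 3. The inequalities of Steps 1 and 2 hold for every $(x,\zeta)$. Averaging their $r$-th powers over $\zeta$ and applying Step 3 proves the proposition. ∎

*Proof of Lemma A.1.* We first show that $q_s\propto e^{-W(s,\cdot)}$, where $\frac12I\preceq\nabla_y^2W\preceq CI$, $|\nabla_yW(s,\mu(s))|\le C$, and, for $\alpha\ne0$,
$$|\partial^\alpha\mu|\le C_\alpha,\qquad|\partial_s^\alpha W|+|\nabla_y\partial_s^\alpha W|\le C_\alpha\sigma(1+|y-\mu(s)|)^2.\tag{15}$$
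Here $\sigma=h$ for a noise node and $\sigma=1$ otherwise. The first two properties imply the moment bounds in (i).

For $\zeta_e$, let $\Psi(s)=s-\Delta h\nabla f_e(s)$. This is a diffeomorphism for small $h$, and $\nabla(\Psi^{-1})-I$ and each of its derivatives are $O(h)$. Taylor's formula for $\phi_e^*$ at $\nabla\phi_e(s)$ gives
$$W(s,y)=\int_0^1(1-t)\,y^\top\nabla(\Psi^{-1})\big(\Psi(s)+t\sqrt{\Delta h}\,y\big)\,y\,dt,$$
with $\nabla_y^2W=\nabla(\Psi^{-1})(\Psi(s)+\sqrt{\Delta h}\,y)$. The stated properties follow.

Up to a constant, $\Lambda_e(s)=\log\int e^{-W(s,y)}dy$. Its derivatives of positive order are sums of joint cumulants of the $\partial_s^\alpha W$, so they are $O(h)$. This settles the node $\zeta_i$, for which $W=y^2/2+\sum_{e\ni i}\Lambda_e$, evaluated at $x_i=v_i+\sqrt h\,y$.

For $x_i'$, the bound on $\partial^\alpha\mu$ follows by differentiating $\partial_if(s,\mu(s))=0$ and using $\partial_{ii}f\ge1$. The rest follows from
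$$W(s,y)=(y-\mu)^2\int_0^1(1-t)\,\partial_{ii}f\big(s,\mu+t(y-\mu)\big)\,dt.$$

From (15) and the moment bounds we obtain, for every $\alpha$,
$$|\partial_s^\alpha\varphi_s|+|\nabla_y\partial_s^\alpha\varphi_s|\le C_\alpha(1+|y-\mu(s)|)^{C_\alpha}\varphi_s,\tag{16}$$
with an extra factor $\sigma$ if $\alpha\ne0$. In (4), derivatives in $s$ fall only on $\varphi_s$ and on $\chi(\mu(s)-k)$. This proves (i).

For (ii), adding a constant to $g$ changes neither side, since $U(s)\varphi_s=|0\rangle$ for all $s$ and $\mathsf N|0\rangle=0$. So we may assume that $g$ has mean zero at the value of $s$ considered.

By Caffarelli (2000), $q_s$ is the image of a standard Gaussian under a $\sqrt2$-Lipschitz map. For independent standard Gaussian vectors $X,X'$ and a vector-valued Lipschitz map $\Phi$, Pisier (1986) gives
$$\mathbb E\|\Phi(X)-\mathbb E\Phi(X)\|^r\le(\pi/2)^r\,\mathbb E\|\nabla\Phi(X)X'\|^r.$$
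Together these yield $\|g\|_{L^r(q_s)}\le C_r\|\nabla g\|_{L^r(q_s)}$.

If $|n\rangle$ has Hermite degree $k$, then $n\le2(k+1)^\Delta$. The Hermite functions diagonalize the harmonic oscillator, so
$$\|\mathsf N(\xi_0\oplus\xi)\|\le C\big(\|\nabla\xi\|_{L^2}+\|(1+|y|)\xi\|_{L^2}\big).$$
Differentiate (4), use (16), and note that $|k-\mu(s)|\le1$ in every nonzero term. The left side of (ii) is then at most a constant times
$$\big\|(1+|y-\mu(s)|)^{C_\alpha}(\|g\|+\|\nabla g\|)\big\|_{L^2(q_s)}.$$
Hölder's inequality and $r>2$ finish the proof. For a noise node $\mu\equiv0$, so when $\alpha\ne0$ every term contains an $s$-derivative of $\varphi_s$ and gains the factor $h$. ∎

*Proof of Lemma A.2.* If $B$ is a disjoint union of sets $\gamma_j$, $j\in S$, then
$$\tau(B\cup O)\le\tau(S\cup O)+\sum_{j\in S}\sum_{l\in\gamma_j}\mathsf d(j,l).\tag{17}$$

(a) *A substitution with $[u]\le1$ is a contraction.* Let $X_{BS}$ be the sum of $\prod_{j\in S}\tilde b_{j\gamma_j}$ over all such decompositions of $B$. By (17), the matrix $X$ dominates $u^*$ on the weighted entries $\lambda^Se^{\theta\tau(S\cup O)}\|a_S\|$.

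The second condition in $[u]$ gives $\sum_Bw^BX_{BS}\le w^S$. Also, $\sum_SX_{BS}$ is at most the sum, over partitions of $B$, of $\prod_\gamma\sum_j\tilde b_{j\gamma}$. This is at most $1$ by induction on $|B|$: sum over the part containing a fixed $l\in B$ and use the first condition. Jensen's inequality now gives
$$\sum_Bw^B\Big(\sum_SX_{BS}\,y_S\Big)^r\le\sum_Sw^Sy_S^r\qquad\text{for all }y\ge0 .$$

(b) *A substitution $u=Yz$ with $\langle Y\rangle\le1$ is a contraction.* It preserves $k=|S|$, and only indices of mass $1$ matter. Absorb the scales into the array, and let $X$ denote the resulting map on arrays indexed by $k$-sets.

Identify such an array with a symmetric tensor that vanishes on the diagonals. Then $X$ applies $(\tilde Y^\top)^{\otimes k}$ and deletes the diagonals, so its $\ell_2$ norm is at most $\|\tilde Y\|_2^k$.

Let $E$ be multiplication by $e^{\Theta\tau(\cdot\,\cup O)}$. By (17), the $\ell_\infty$ norm of $EXE^{-1}$ is at most $(\max_l\sum_j|\tilde Y_{jl}|e^{\Theta\mathsf d(j,l)})^k$. Imaginary powers of $E$ are isometries. Apply Stein's interpolation theorem (Stein, 1956), for Hilbert-valued sequences, to $E^\eta XE^{-\eta}$ on the strip $0\le\operatorname{Re}\eta\le1$. It bounds the $\ell_r$ norm of $E^\vartheta XE^{-\vartheta}$ by $\langle Y\rangle^k\le1$.

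(c) The substitution in the lemma is the composition of three others.

1. Replace $z_j$ by $z_j'+z_j''$, where the two copies have scale $\lambda_j/2$ and keep the position and mass of $j$. This has size $1$.
2. Replace $z'$ by $Yz'''$, where $z'''_l$ is a copy of $z_l$ with scale $2\lambda_l$, and carry $z''$ along. The normalized matrix is $4\tilde Y$, so (b) applies.
3. Replace $z'''_l$ by $z_l$ and $z_j''$ by $\rho_j$. This has size at most $\frac12+2[\rho]\le1$.

Each is a contraction by (a) or (b). ∎

## B Proof of Theorem 4.2

Fix the constants of Theorem 4.1. Let $\delta_m$ be the least number such that
$$\big\|\hat P_i^m\,\iota_mg-\iota_m\big(P(x_i)g\big)\big\|\le\delta_m\|g\|_i$$
for every $i$, every Hilbert space $\mathcal K$ and every test function $g$ with values in $\mathcal R\otimes\mathcal K$. Operators act as the identity on additional tensor factors. Clearly $\delta_0=0$.

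**Proposition B.1.** *Let $F$ be a Hermitian-valued smooth function of a bounded number $D$ of coordinates, all within bounded distance of $i$. Suppose its derivatives of order at most $4D$ are bounded in operator norm. Then, for every test function $g$ on whose values $F$ acts,*
$$\big\|F[\hat P^m]\,\iota_mg-\iota_m(Fg)\big\|\le C\big(\delta_m+C^m\sqrt d/J\big)\|g\|_i.\tag{18}$$
*Moreover,*
$$\delta_m\le C\big(\delta_{m-1}+e^{-cK}+C^m\sqrt d/J\big).\tag{19}$$

The proof is in Section B.1.

*Proof of Theorem 4.2.* Iterate (19), apply (18) with $F=\psi$ and $g=1$, and use (8). For a coordinate $i$ of $\psi$ we have $\|\psi\|_i\le C$. The error of the output is therefore at most
$$Cd\,e^{-\theta M}+C^M\big(e^{-cK}+\sqrt d/J\big).$$
Take $M$ to be a large multiple of $\log(d/\epsilon)$, and then take $K$ and $\log J$ to be large multiples of $M$. The error is then at most $\epsilon/2$.

We turn to the cost. Below, "polynomial" means $(d/\epsilon)^{O(1)}$. The basis vectors satisfying (5) can be listed in polynomial time by enumerating trees and labels. Each $\hat P_i^m$ vanishes off $\mathcal R\otimes\operatorname{ran}\Pi_{i,m}$, so it is a matrix of polynomial size.

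An entry of $\Pi_{i,m}F_i[\hat P^{m-1}]\Pi_{i,m}$ is obtained from a bounded number of products with these matrices, together with polynomially many entries of the operators $(F_i)_{k,n}$. Only entries with labels at most $e^K$ are needed.

Each such entry is an integral over a bounded number of variables, namely the coordinates on which $F_i$ depends, the node $x_i'$ and its ancestors. The integrand is a product of an entry of $P$, cutoffs, a complex exponential, and functions $U(s)^*|n\rangle$. By (4), each of the latter is a combination of $\varphi_s$ and a Hermite function of degree at most $e^K$ centered within distance $1$ of $\mu(s)$.

The centers grow at most linearly in the earlier variables. By (15) and (16), the integrand has polynomial supremum and Lipschitz constant, and it has Gaussian decay outside a box of polynomial side. A grid of polynomial size thus gives any prescribed inverse-polynomial accuracy. The normalizers, the functions $\Lambda_e$, the inner products in (4) and the coefficients $\psi_{k,n}$ are integrals of the same kind. The mode $\mu(s)$ is found by bisection, and $\phi_e^*$ by inverting $\Psi$ with a fixed-point iteration.

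Finally, on the bounded interval containing the spectra, $\operatorname{clip}$ is within $1/J$ of its Bernstein polynomial of degree $O(J^2)$. So each update can be computed in polynomial time, with errors of operator norm at most $1/J$ before and after clipping. These errors leave $\|\hat P_i^m\|\le2$ and add $C/J$ to the right side of (19), which only changes the constants. There are $dM$ updates. ∎

### B.1 Proof of Proposition B.1

We record four properties of the norms:
$$\sup_x\|g(x)\|\le\|g\|_i,\qquad\|g\|_l\le e^{\theta\mathsf d(i,l)}\|g\|_i,\qquad\|P(x_l)g\|_l\le C\|g\|_l,\qquad\|\mathcal Vg\|_i\le\|g\|_i.\tag{20}$$
The first two are immediate. The third follows from the Leibniz rule, since $\partial_B$ differentiates $P(x_l)$ at most once. The fourth is Proposition A.1 with $O=\{(i,m)\}$, keeping only the terms $A=\emptyset$.

We also need $\mathbb E|x^m|^2\le C^md$. We have $|\nabla f(x)|\le1+C|x|$, and the mode of a Gibbs update for $p$ is within $|\partial_if(x)|$ of $x_i$. By Lemma A.1(i), each step (3) and each color of the final sweep therefore multiplies $\mathbb E|x|^2+d$ by at most a constant. The bound follows.

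*Proof of (18).* Integration by parts gives $\|F_{k,n}\|\le C\prod_l(1+|n_l|)^{-4}$. Since $\mathsf F$ is block diagonal in $k$, we get $\|\mathsf F\|\le C$, uniformly in $J$.

Let $F^\sharp(x)$ be the expression (7) with $P(x_l)$ in place of $\hat P_l^m$. We have $P(t)|\star\rangle=\frac12(|\star\rangle+\omega(t))$. Hence, if $|x_l|\le J$ for all $l\in\Gamma$,
$$F^\sharp(x)=\operatorname{Re}\sum_k\prod_{l\in\Gamma}\chi(x_l-k_l)^2\sum_nF_{k,n}e^{\mathrm in\cdot x}.$$
Wherever the factor in front of it is nonzero, the inner sum is a truncated Fourier series for $F(x)$, with error at most $C/J$. For all other $x$, we have $\|F^\sharp(x)\|\le C$. Thus $\|F^\sharp(x)-F(x)\|\le C(1+|x|)/J$ everywhere. Since $\iota_m$ is an isometry,
$$\|\iota_m(F^\sharp g)-\iota_m(Fg)\|\le C^{m+1}\sqrt d\,J^{-1}\|g\|_i.$$

Now compare $F[\hat P^m]\iota_mg$ with $\iota_m(F^\sharp g)$ by replacing the $2D$ factors $\hat P_l^m$ one at a time, from right to left. The factor being replaced acts on $\iota_mg'$, where $g'$ arises from $|\star\rangle^{\otimes D}\otimes g$ through multiplication by some of the $P(x_l)$ and possibly by the constant operator $\mathsf F$. By (20), $\|g'\|_l\le C\|g\|_i$. The operators to its left have bounded norm. Each replacement therefore costs at most $C\delta_m\|g\|_i$, which proves (18).

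*Proof of (19).* By Lemma A.1(i), $F_i$ satisfies the hypothesis of (18). Its bounds do not depend on $J$, because the first conjugation removes the variable $x_i'$ and no derivative ever falls on $P$.

Put $\hat F=F_i[\hat P^{m-1}]$ and $\Pi=\Pi_{i,m}$, and write $P$ for $P(x_i)$. Since $\iota_m=\iota_{m-1}\mathcal V$, the identity (6), together with (18) and (20), gives
$$\|\hat F\iota_mg-\iota_m(Pg)\|\le C\big(\delta_{m-1}+C^m\sqrt d/J\big)\|g\|_i.$$
For $X=\Pi\hat F\Pi$, we have
$$X\iota_mg-\iota_m(Pg)=\Pi\hat F(\Pi-I)\iota_mg+\Pi\big(\hat F\iota_mg-\iota_m(Pg)\big)+(\Pi-I)\iota_m(Pg).$$
By (9), (20) and $\|\hat F\|\le C$, this has norm at most $\delta\|g\|_i$, where $\delta$ has the form of the right side of (19).

Apply this bound to $g_1=Pg$ and $g_0=g-Pg$. Since $P^2=P$, both $\|(X-I)\iota_mg_1\|$ and $\|X\iota_mg_0\|$ are at most $C\delta\|g\|_i$. For real $t$, we have $|\operatorname{clip}t-1|\le|t-1|$ and $|\operatorname{clip}t|\le|t|$. By the spectral theorem, the same two bounds hold with $\hat P_i^m=\operatorname{clip}X$ in place of $X$. Adding them proves (19). ∎

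## C Proofs of Theorem 4.3 and Corollary 4.1

*Proof of Theorem 4.3.* For $t\in[0,1]$, the function $f_t=tf+(1-t)|x|^2/2$ satisfies Assumption 3.1 with uniform constants. Let $p_t\propto e^{-f_t}$. Then
$$\log Z=\frac d2\log(2\pi)-\int_0^1\mathbb E_{p_t}\big[f-|x|^2/2\big]\,dt.$$

Subtract from each $f_e$ its affine part at $0$. This writes $f-|x|^2/2-f(0)$ as a sum of $O(d)$ functions of at most $\Delta$ coordinates, including the functions $\partial_if(0)x_i-x_i^2/2$. Each of them, and each of its derivatives of a fixed order, is at most $C(1+|x_e|)^2$ in absolute value, where $e$ is its set of coordinates.

Strong convexity gives $\mathbb E_{p_t}(1+|x|)^3\le Cd^{3/2}$. The integrand above is monotone in $t$, since its derivative is minus a variance, and it stays within $Cd$ of $f(0)$. A Riemann sum with $O(d/\epsilon)$ points therefore has error at most $\epsilon/3$.

Multiply each local function by $\prod_{l\in e}\tilde\chi(x_l/R)$, where $R$ is a large multiple of $d^{5/2}/\epsilon$. This changes its expectation by at most $Cd^{3/2}/R$, for a total of at most $\epsilon/3$. After division by $CR^2$, the truncated function satisfies the hypothesis of Theorem 4.2. Computing each of these expectations to accuracy $c\epsilon/(dR^2)$ completes the proof. ∎

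*Proof of Corollary 4.1.* In the first case, take $f=|x|^2/2+\sum_j\log(1+e^{(B^\top x+a)_j})$. In the second case, Gaussian integration shows that the sum equals $2^n(2\pi)^{-d/2}\int e^{-f}$, where
$$f=\frac{|x|^2}2-\sum_j\log\cosh\big((B^\top x+a)_j\big),\qquad\nabla^2f\succeq I-BB^\top\succeq\delta I.$$
In both cases the terms are local, their derivatives of order at least two are bounded, and $|\nabla f(0)|=O(\sqrt d)$. Assumption 3.1 holds after scaling and $O(\log(2d))$ steps of gradient descent. ∎

## D Proof of Proposition 4.1

Run the algorithm on $f_0=|x|^2$, and suppose that it queries $x_1,\dots,x_n$ with $n\le e^{\sqrt d/6}$. Let $\mathcal U$ consist of one fixed unit vector and the directions of the nonzero queries. Put
$$\ell(x)=\log\sum_{u\in\mathcal U}e^{u\cdot x}.$$
The derivatives of $\ell$ of positive order are cumulants of a random unit vector. Their norms as multilinear forms are therefore bounded in terms of the order alone.

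Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$f_1=f_0+c_0b,\qquad b(x)=\eta\big(|x|-\sqrt d/3\big)\,\eta\big(\sqrt d/5-\ell(x)\big).$$
The derivatives of $b$ have norms bounded independently of $d$ and $n$. So $f_1$ belongs to the class for a small absolute constant $c_0>0$.

The function $b$ vanishes near every query. If $|x_k|<\sqrt d/4$, the first factor vanishes there. Otherwise $\ell(x_k)\ge\sqrt d/4$, and the second factor vanishes. The algorithm thus returns the same value for $f_0$ and $f_1$.

For $X\sim\mathcal N(0,I/2)$, we have $\mathbb Ee^{\ell(X)}\le(n+1)e^{1/4}$. Markov's inequality and the concentration of $|X|$ near $\sqrt{d/2}$ show that $b(X)=1$ with probability at least $1/2$ for large $d$. Hence
$$\frac{\int e^{-f_1}}{\int e^{-f_0}}=\mathbb Ee^{-c_0b(X)}\le\frac{1+e^{-c_0}}2.$$
The two values of $\log Z$ differ by at least a positive absolute constant. For small enough $\epsilon_0$, the common output cannot be within $\epsilon_0$ of both. ∎
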